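\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\nl}{nl}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{\textbf{Remark}}

\begin{document}

\title[Rigidity of Noisy 1-Bit Embeddings]{Noisy 1-Bit Restricted Isometries\\ Undergo a Rigidity Transition}
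\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian 1-bit measurements with additive noise embed the sparse unit vectors almost isometrically into the Hamming cube, for a metric that depends on the noise. We study the converse: must every binary map that reproduces this metric be close to a noisy sign-linear map? Closeness is measured on average over signals, in the limit of small distortion and large sparsity. The answer is yes if the noise is bounded by a small absolute constant. It is no if the noise has a density bounded below on a large absolute interval. Hence uniform noise has a critical amplitude. For Gaussian noise of any variance $\sigma^2>0$ the answer is no, but the largest possible distance from a noisy sign-linear map is only $\exp(-\Theta(\sigma^{-2}))$ as $\sigma\to0$. The main tool is a Gaussian isoperimetric inequality that is linear in the Hermite weights and is an equality for half-spaces with a continuum of different measures.
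\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing rests on the fact that a few random linear measurements preserve the distances between all sparse vectors. This is the Restricted Isometry Property, or RIP. When each measurement is quantized to one bit, the RIP becomes a statement about a map into the Hamming cube, and it makes sense however that map is computed. One can then ask how much the property says about the map. If an unknown encoder produces the same distances as a noisy 1-bit sensor, is it such a sensor, and with the same noise? We show that the answer depends on the range of the noise.

\subsection{Noisy 1-Bit Sensing}
Write $\Sp^{n-1}_s$ for the unit vectors in $\R^n$ with at most $s$ nonzero coordinates. On $\mch^m=\{\pm1\}^m$ let $d_{\mch^m}$ be the fraction of coordinates in which two points differ. A matrix $A\in\R^{m\times n}$ and a vector $\eta\in\R^m$ define the \emph{noisy sign-linear map}
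\[
\Phi_A^\eta x=\sgn(Ax+\eta),
\]
where $\sgn 0=-1$. Such maps, with $\eta=0$, were introduced to compressed sensing in \cite{BB}. A probability measure $\nu$ on $\R$, the law of the noise, gives the sphere the metric
\[
d^\nu(x,y)=\Prb\big(\sgn(\ip{g,x}+t)\ne\sgn(\ip{g,y}+t)\big),
\]
where $g\sim\mathcal N(0,I_n)$ and $t\sim\nu$ are independent. Without noise this is the normalized geodesic distance. For $\nu=\mathcal N(0,\sigma^2)$ it equals $\frac1\pi\arccos\frac{\ip{x,y}+\sigma^2}{1+\sigma^2}$. Spencer \cite{Sp} proved that Gaussian $A$ and $\eta$ reproduce this metric on $\Sp^{n-1}_s$ to within $\delta$, with high probability, once $m$ is of order $\delta^{-2}s\log(en/s)$. The noiseless case is in \cite{BL}, following \cite{JLBB,PV}; see also \cite{DS}. Uniform noise, or dithering, is studied in \cite{DM,DMS}. These works start from a map and estimate its distortion. We go from the distortion back to the map. For finite metric spaces and zero distortion, this kind of uniqueness is called $\ell_1$-rigidity \cite{DL}.

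Without noise, and on the whole sphere, a converse follows from Gaussian isoperimetry. Half-spaces through the origin maximize the Hermite weight of degree one, and near-maximizers are close to half-spaces \cite{MORS}. If the bits of a map are nearly extremal on average, then most of them are nearly extremal. Noise breaks this argument. Half-spaces are still extremal among sets of a \emph{given} measure, by Borell's theorem and its stable versions \cite{Bo,MN,El}. But the bits may now have different measures, and the metric reveals only their average Hermite weights. The relations between weights given by those theorems are nonlinear, so their equality cases are not visible in the averages. We know of no earlier converse for a nondegenerate noise.

\section{Outline and Main Results}

Throughout, $c,C,c_0,C_1,\dots$ are positive absolute constants, and $c,C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$. All maps are Borel.

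The first result, proved in Section~\ref{S:gauss}, is an isoperimetric inequality that survives averaging. For $f:\R^N\to\{\pm1\}$, let $W_k(f)$ be the squared Gaussian $L^2$ norm of the Hermite component of $f$ of degree $k$. Put $h_t(x)=\sgn(x_1-t)$.

\begin{thm}\label{T:gauss}
There are an absolute constant $\tau>0$ and a bounded real sequence $(\lambda_k)$ such that $Q(f)=\sum_k\lambda_kW_k(f)$ has the following properties in every dimension $N$. First, $Q(h_t)=0$ whenever $|t|\le\tau$. Second, for every $f:\R^N\to\{\pm1\}$ and $X\sim\mathcal N(0,I_N)$,
\[
Q(f)\ \ge\ c\inf_{a\in\R^N,\ t\in\R}\Prb\big(f(X)\ne\sgn(\ip{a,X}+t)\big)^2 .
\]
\end{thm}

\begin{defn}
A map $\Phi:\Sp_s^{n-1}\to\mch^m$ has the $(s,\delta,\nu)$-RIP if
\[
\sup_{x,y\in\Sp^{n-1}_s}\big|d_{\mch^m}(\Phi x,\Phi y)-d^\nu(x,y)\big|\le\delta .
\]
The nonlinearity of $\Phi$ is
\[
\nl(\Phi)=\inf_{A,\eta}\ \E_x\, d_{\mch^m}(\Phi x,\Phi_A^\eta x),
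\]
where $x$ is a uniform unit vector on a uniformly chosen support of size $s$.
\end{defn}

Our main theorem is proved in Section~\ref{S:rigid}. Its bound does not depend on $n$ or $m$.

\begin{thm}\label{T:rigid}
Let $\nu$ be any probability measure on $\R$, and let $\Phi:\Sp^{n-1}_s\to\mch^m$ have the $(s,\delta,\nu)$-RIP. Then there are a matrix $A$ with rows of length $\sqrt n$ and a vector $\eta$ such that
\[
\nl(\Phi)\le \E_x\, d_{\mch^m}(\Phi x,\Phi_A^\eta x)\lesssim\Big(\nu\{|t|>\tau\}+\delta+\frac1s\Big)^{c}.
\]
If $\nu$ is fixed and supported in $[-\tau,\tau]$, then along any sequence of such maps with $\delta\to0$ and $s\to\infty$, the empirical distribution of $|\eta_1|,\dots,|\eta_m|$ converges weakly to the law of $|t|$ under $\nu$.
\end{thm}

So for small bounded noise, the metric determines both the form of the map and the distribution of the noise. The signs of the $\eta_j$ cannot be recovered, because negating a bit changes no distance.

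The tail term in Theorem~\ref{T:rigid} cannot be dropped. In Section~\ref{S:flex} we show that widely spread noise admits nonlinear embeddings with as few bits as in \cite{Sp}. The same construction realizes every sufficiently small smooth perturbation of the metric.

\begin{thm}\label{T:flex}
There is an absolute constant $T$ with the following property. Suppose that $\nu$ is at least $b>0$ times Lebesgue measure on $[-T,T]$. Let $E(\rho)=\sum_{k\ge0}E_k\rho^k$ have real coefficients with $|E_k|\le cb(1+k)^{-7/2}$. If $2\le s\le n$, $0<\delta\le b$ and $m\ge C\delta^{-2}s\log(en/s)$, then some $\Phi:\Sp^{n-1}_s\to\mch^m$ satisfies
\[
\sup_{x,y\in\Sp^{n-1}_s}\Big|d_{\mch^m}(\Phi x,\Phi y)-d^\nu(x,y)-|x-y|\,E(\ip{x,y})\Big|\le\delta
\qquad\text{and}\qquad \nl(\Phi)\ge cb .
\]
For $E=0$, this map has the $(s,\delta,\nu)$-RIP.
\end{thm}

We finish by combining the two theorems. Let
\[
N(\nu)=\lim_{\delta\downarrow0}\ \sup\big\{\nl(\Phi):\ \Phi\text{ has the }(s,\delta,\nu)\text{-RIP},\ n\ge s\ge1/\delta,\ m\ge1\big\}.
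\]

\begin{cor}\label{T:cor}
(a) For Gaussian noise with any $\sigma>0$,
\[
\frac{c}{1+\sigma}\,e^{-C/\sigma^2}\le N\big(\mathcal N(0,\sigma^2)\big)\le\frac{C}{1+\sigma}\,e^{-c/\sigma^2}.
\]
(b) Let $U_\lambda$ be the uniform law on $[-\lambda,\lambda]$. There is $\lambda_*\in[\tau,T]$ such that $N(U_\lambda)=0$ for $\lambda<\lambda_*$ and $N(U_\lambda)>0$ for $\lambda>\lambda_*$.
\end{cor}

\begin{rem*}
The variance of the noise does not decide rigidity: $N$ vanishes for small uniform noise, yet it is positive for Gaussian noise of far smaller variance. We do not determine $\lambda_*$ or the best exponent in Theorem~\ref{T:rigid}. That theorem controls the mean error over signals, and makes no claim about the worst signal.
\end{rem*}

\section{A Linear Isoperimetric Inequality}\label{S:gauss}

\subsection{Hermite Weights}
We recall some standard facts; see \cite[Chapter 11]{OD}. Inner products of functions are bilinear and taken with respect to Gaussian measure. For complex $|\rho|\le1$, the operator $T_\rho$ multiplies the Hermite component of degree $k$ by $\rho^k$. For real $f\in L^2$ put
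\[
K_f(\rho)=\ip{f,T_\rho f}=\sum_kW_k(f)\rho^k .
\]
For real $\rho$ this is $\E f(X)f(Y)$, where $X,Y$ are $\rho$-correlated standard Gaussian vectors. Let $\varphi$ be the standard normal density and $\varphi_0=\varphi(0)$. The density of $(X_1,Y_1)$ is
\begin{equation}\label{E:density}
p_\rho(a,a')=\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{(a+a')^2}4u-\frac{(a-a')^2}4v\Big),
\qquad u=\frac1{1+\rho},\quad v=\frac1{1-\rho}.
\end{equation}
Each of $u,v$ maps the unit disc onto the half-plane $\re>1/2$. We have $\frac{d}{d\rho}\ip{h_a,T_\rho h_{a'}}=4p_\rho(a,a')$, and in particular
\begin{equation}\label{E:laplace}
\frac\pi2\sqrt{1-\rho^2}\,K_{h_t}'(\rho)=e^{-t^2u}\qquad(|\rho|<1).
\end{equation}
With $K_\nu=\int K_{h_t}\,d\nu(t)$, the noisy metric is given by $1-2d^\nu(x,y)=K_\nu(\ip{x,y})$.

Let $f:\R^N\to\{\pm1\}$ be nonconstant. Rotate coordinates so that $\E[Xf(X)]$ is a nonnegative multiple of the first basis vector, and choose $t$ with $\E h_t=\E f$. We call $h_f=h_t$ the \emph{companion} of $f$, and set
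\[
\mcd=\mcd(f)=2\varphi(t)-\sqrt{W_1(f)}.
\]
For constant $f$ put $h_f=f$ and $\mcd(f)=0$. Since $W_1(h_t)=4\varphi(t)^2$, the number $\mcd$ is a deficit in the weight of degree one. Its use to measure the distance to a half-space comes from \cite{MORS,El}.

\begin{lm}\label{T:deficit}
Let $f$ be nonconstant and $e=f-h_t$. Then:
\begin{enumerate}
\item[(i)] $\mcd=\E|X_1-t|\,|e(X)|\ge\Prb(f\ne h_t)^2$;
\item[(ii)] $|\ip{e,G}|\le\|G'\|_\infty\mcd$ for every Lipschitz function $G$ of $x_1$;
\item[(iii)] $K_e(r)\le4\varphi_0\mcd/\sqrt{1-r^2}$ for $0\le r<1$.
\end{enumerate}
\end{lm}

\begin{proof}
We have $\E e=0$ and $(x_1-t)e(x)\le0$. Thus $\mcd=-\E X_1e=\E|X_1-t||e|$. With $p=\Prb(e\ne0)$, this is at least $2\int_0^\infty(p-2\varphi_0y)_+dy\ge p^2$. Part (ii) follows from $\ip{e,G}=\ip{e,G-G(t)}$.

For (iii), note that $e(X)e(Y)>0$ only if $X_1$ and $Y_1$ lie on the same side of $t$. By symmetry and $|e|\le 2$,
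\[
K_e(r)\le4\,\E\big[|e(X)|\,\mathbf 1\{Y_1\text{ lies between }t\text{ and }X_1\}\big].
\]
Given $X$, the density of $Y_1$ is at most $\varphi_0/\sqrt{1-r^2}$.
\end{proof}

\subsection{Main Estimate}
We build $Q$ in two steps. The first gives a functional that vanishes on $h_t$ to fourth order at $t=0$. For $r\in(0,1)$ put $\kappa=\sqrt{1-r^2}$ and $\omega=(1-\frac2\pi)\frac{\kappa}{1-\kappa}$, and define
\[
Q_0(f)=\frac2\pi\Var f-W_1(f),\qquad V(f)=\sum_{k\ge2\text{ even}}r^kW_k(f),\qquad Q_1=Q_0-\omega V .
\]

\begin{lm}\label{T:first}
There are absolute constants $r$, $t_0\le1/2$ and $c_0$ for which the following hold.
\begin{enumerate}
\item[(a)] The function $q(t)=Q_1(h_t)$ is even and entire, is $O(t^4)$ at $0$, and is nonnegative on $[-t_0,t_0]$.
\item[(b)] If $f$ is nonconstant with companion $h_t$, then either $Q_1(f)\ge c_0\Var f$, or else $|t|\le t_0$ and $Q_1(f)\ge q(t)+\frac12\varphi_0\mcd$.
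\end{enumerate}
\end{lm}

\begin{proof}
We take $\kappa\le1/10$. For $t\ge0$ the even part of $h_t$ is $-\mathbf 1\{|x_1|\le t\}$. Hence
\[
Q_0(h_t)=\frac2\pi\Big(1-e^{-t^2}-\Big(\int_{-t}^t\varphi\Big)^2\Big),\qquad
V(h_t)=\int_{-t}^t\!\int_{-t}^tp_r-\Big(\int_{-t}^t\varphi\Big)^2 .
\]
Both are even entire functions. Their coefficients of $t^2$ are $\frac2\pi(1-\frac2\pi)$ and $\frac2\pi(\frac1\kappa-1)$, so $q(t)=O(t^4)$. On a quarter of the square $[-t,t]^2$ we have $|a-a'|\ge t$. Since $1-r\le\kappa^2$, formula \eqref{E:density} gives
\[
\int_{-t}^t\!\int_{-t}^tp_r\le\frac{2t^2}{\pi\kappa}\big(1-c\min\{1,t^2/\kappa^2\}\big).
\]
Therefore $q(t)\ge ct^2\min\{1,t^2/\kappa^2\}-Ct^4$ for $|t|\le1$, with constants independent of $\kappa$. Fix $t_0\le1/2$ with $t_0^2\le c/C$. Then (a) holds whenever $\kappa\le t_0$.

For (b), we start from
\begin{equation}\label{E:Q0}
Q_0(f)=Q_0(h_t)+\mcd\,(4\varphi(t)-\mcd),\qquad 0\le\mcd\le2\varphi(t).
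\end{equation}
The square $[-t,t]^2$ lies in a disc of Gaussian measure $1-e^{-t^2}$, so $Q_0(h_t)>0$ for $t\ne0$. Also $Q_0(h_t)/\Var h_t\to2/\pi$ as $|t|\to\infty$. Hence there is $c_0>0$ such that $Q_0(f)\ge2c_0\Var f$ whenever $|t|\ge t_0$ or $\mcd\ge\varphi_0/2$. Fix $\kappa\le\min\{t_0,1/10\}$ so small that $\omega\le c_0$. As $V(f)\le\Var f$, the first alternative holds in these cases.

In the remaining case, \eqref{E:Q0} gives $Q_0(f)\ge Q_0(h_t)+3\varphi_0\mcd$. Let $G$ be the image under $T_r$ of the even part of $h_t$. Its derivative is a difference of two numbers in $[0,\varphi_0/\kappa]$. Since $W_0(f)=W_0(h_t)$, Lemma~\ref{T:deficit} gives
\[
V(f)-V(h_t)\le2\ip{e,G}+K_e(r)\le6\varphi_0\mcd/\kappa .
\]
Finally $6\omega/\kappa\le6(1-\frac2\pi)/0.9<2.5$, which gives the second alternative.
\end{proof}

The second step removes $q$ on a whole interval. By \eqref{E:laplace}, we can do this by inverting a Laplace transform at complex values of $\rho$.

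Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac54,\frac54]$ and vanishes outside $[-\frac74,\frac74]$. For an integer $L\ge1$, let $\chi_L$ be the convolution of $\chi$ with $L$ copies of the uniform density on $[-\frac1{4L},\frac1{4L}]$. These are the cutoffs of Ehrenpreis; see \cite[\S1.3--1.4]{Ho}. They equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and satisfy $\|\chi_L^{(i+j)}\|_\infty\le\|\chi^{(i)}\|_\infty(4L)^j$ for $j\le L$. Theorem~\ref{T:gauss} needs only $L=1$. Larger $L$ will give the polynomial rate in Theorem~\ref{T:rigid}.

Write $q(t)=\tilde q(t^2)$ with $\tilde q$ entire. For $0<\eps\le1$ put
\[
\Psi(y)=\tilde q(\eps y)\chi_L(y),\qquad\widehat\Psi(z)=\frac1{2\pi}\int\Psi(y)e^{zy}\,dy .
\]
We have $|\tilde q(\eps y)|\lesssim\eps^2$ for complex $|y|\le3$. Cauchy's estimates and the Leibniz rule give $|\Psi^{(5)}|\lesssim\eps^2$ and $|\Psi^{(5+L)}|\lesssim\eps^2(C_1L)^L$. Integrating by parts,
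\begin{equation}\label{E:decay}
|\widehat\Psi(z)|\lesssim\eps^2e^{2\re z}|z|^{-5}\min\big\{1,(C_1L/|z|)^L\big\}\qquad(\re z\ge1).
\end{equation}
Now let $z=1+i\xi$, $u=z/\eps$ and $\rho=1/u-1$, and define
\begin{equation}\label{E:L}
\mcl(f)=\frac\pi2\int_\R\widehat\Psi(z)\sqrt{1-\rho^2}\,K_f'(\rho)\,d\xi=\sum_{k\ge1}\ell_kW_k(f).
\end{equation}
The $\ell_k$ are real, by conjugate symmetry.

\begin{lm}\label{T:second}
With constants independent of $\eps$ and $L$:
\begin{enumerate}
\item[(a)] $\mcl(h_t)=q(t)\chi_L(t^2/\eps)$ for all $t$, and $|\ell_k|\lesssim\eps^{3/2}$ for all $k$;
\item[(b)] if $f$ has companion $h_t$ with $|t|\le1$, then $|\mcl(f)-\mcl(h_t)|\lesssim\eps\mcd$.
\end{enumerate}
\end{lm}

\begin{proof}
By \eqref{E:laplace} and Fourier inversion, $\mcl(h_t)=\int\widehat\Psi(z)e^{-zt^2/\eps}d\xi=\Psi(t^2/\eps)$. On the contour, $|\rho|^2=1-\eps(2-\eps)/|z|^2$, so
\[
1-|\rho|\ge\frac{\eps}{2|z|^2},\qquad|1-\rho^2|\le2\eps .
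\]
With $\varrho=(1+|\rho|)/2$, convexity gives $k|\rho|^{k-1}\le2\varrho^k/(1-|\rho|)$. Together with \eqref{E:decay} this proves $|\ell_k|\lesssim\eps^{3/2}$.

Let $\Lambda$ multiply the Hermite component of degree $k$ by $\ell_k$, with $\ell_0=0$. Then $\mcl(f)-\mcl(h_t)=2\ip{e,\Lambda h_t}+\ip{e,\Lambda e}$. By Lemma~\ref{T:deficit}(iii) at $\varrho$,
\[
|K_e'(\rho)|\le\frac{2K_e(\varrho)}{1-|\rho|}\lesssim\eps^{-3/2}|z|^3\mcd .
\]
Hence $|\ip{e,\Lambda e}|\lesssim\eps\mcd$.

By Lemma~\ref{T:deficit}(ii), it remains to show that $G=\Lambda h_t$, a function of $x_1=a$, satisfies $|G'|\lesssim\eps$ on the whole line. We have $(T_\rho h_t)'(a)=2\rho\,p_\rho(a,t)/\varphi(a)$, first for real $\rho$ and then for $|\rho|<1$ by analytic continuation. Put $P=(a+t)^2/4$ and $M=(a-t)^2/4$. Differentiating in $\rho$ gives
\begin{equation}\label{E:Gprime}
G'(a)=\frac1{2\varphi(a)}\int_\R\widehat\Psi(z)\big[uv+\rho(Pu^2-Mv^2)\big]e^{-Pu-Mv}\,d\xi .
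\end{equation}
The integrand is holomorphic for $\re z\ge1$. There $v=u/(2u-1)$ satisfies $|v|\le1$ and $\re v>0$. In particular the integral converges locally uniformly in $a$, which justifies \eqref{E:Gprime}.

If $P\le2\eps$, then $|a|\le4$ and the bracket is $O(|z|^2/\eps)$. So $|G'(a)|\lesssim\eps$. If $P>2\eps$, move the contour to $\re z=R$. By \eqref{E:decay} the integral is $O_{a,\eps}(e^{(2-P/\eps)R})$, and letting $R\to\infty$ gives $G'(a)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:gauss}]
Put $Q=Q_1-\mcl$, with $\eps$ a small absolute constant, and let $\tau=\sqrt\eps$. The coefficients of $Q$ are bounded uniformly in $L$. Also $Q(h_t)=q(t)(1-\chi_L(t^2/\eps))$, which vanishes for $|t|\le\tau$ and is nonnegative for $|t|\le t_0$.

If $\eps$ is small enough, Lemmas~\ref{T:first} and \ref{T:second} show that every nonconstant $f$ satisfies $Q(f)\ge\frac12c_0\Var f$ or $Q(f)\ge\frac14\varphi_0\mcd$. In the first case use $\Prb(f\ne h_f)\le1-|\E f|\le\Var f$ and $\mcd^2\le W_1(h_f)\le\Var f$. In the second use $\Prb(f\ne h_f)^2\le\mcd\le1$. Either way,
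\begin{equation}\label{E:main}
\Prb(f\ne h_f)^2+\mcd(f)^2\lesssim Q(f),
\end{equation}
uniformly in $L$. For constant $f$ both sides vanish.
\end{proof}

\subsection{The Averaged Inequality}
Let $F$ be a power series whose coefficients have absolute sum at most $2$, and suppose $|F|\le\delta<1$ on $[-1,1]$. Apply the two-constants theorem in each half of the half-plane $\re u>1/2$. This gives
\begin{equation}\label{E:two}
|F|\le2\,\delta^{\,1-\frac2\pi|\arg(u-1/2)|}.
\end{equation}
By Cauchy's estimate near $u=1$, it follows that
\begin{equation}\label{E:low}
|F(0)|+|F'(0)|\lesssim\delta^c .
\end{equation}

\begin{prop}\label{T:avg}
Let $f$ be a random element of a finite family of functions $\R^N\to\{\pm1\}$. If $|\E_fK_f-K_\nu|\le\delta$ on $[-1,1]$, then
\[
\E_f\big[\Prb(f\ne h_f)^2+\mcd(f)^2\big]\lesssim\nu\{|t|>\tau\}+\delta^c .
\]
\end{prop}

\begin{proof}
We may assume $0<\delta<1$. Put $F=\E_fK_f-K_\nu$, and write $Q[F]$, $Q_1[F]$, $\mcl[F]$ for the values of our functionals on the coefficient sequence of $F$. Then
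\[
\E_fQ(f)=\int Q(h_t)\,d\nu(t)+Q_1[F]-\mcl[F].
\]
The integral is at most $C\nu\{|t|>\tau\}$. Next, $Q_1[F]$ is a fixed combination of $F(1)$, $F(0)$, $F'(0)$ and $F(\pm r)$, so $|Q_1[F]|\lesssim\delta^c$.

In \eqref{E:L} write $\sqrt{1-\rho^2}\,F'(\rho)=-u\sqrt{2u-1}\,\partial_uF$, and move the contour to $\re z=L$. Estimate $\partial_uF$ on the disc of radius $\frac14\re u$ about $u$. If $|z|\le e^3C_1L$, this disc lies in a fixed sector $|\arg(u-\frac12)|\le\frac\pi2-c$, so $|\partial_uF|\lesssim\delta^c$ by \eqref{E:two}. Otherwise $|\partial_uF|\lesssim1$, and the minimum in \eqref{E:decay} is at most $e^{-3L}$. Therefore
\[
|\mcl[F]|\lesssim e^{2L}\delta^c+e^{-L}.
\]
Take $L=\lceil\frac c3\log\frac1\delta\rceil$ and apply \eqref{E:main}.
\end{proof}

\section{Rigidity of Noisy 1-Bit Embeddings}\label{S:rigid}

We now prove Theorem~\ref{T:rigid}. Proposition~\ref{T:avg} will give a half-space for each bit on each support. Comparing overlapping supports then assembles these half-spaces into one matrix.

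We may assume that $\delta+1/s$ is small. Let $f_1,\dots,f_m$ be the coordinates of $\Phi$, extended by $f_j(X)=f_j(X/|X|)$. For an $s$-subset $S$ of $[n]$, let $f_{j,S}$ be the restriction of $f_j$ to $\R^S$. In expectations, $j$ and $S$ are uniform and $X$ is standard Gaussian on $\R^S$.

Fix $1\le l\le s$. Choose a uniform $l$-subset $I$ of $[n]$, and then two independent uniform $s$-subsets $S,S'$ containing $I$. Let $X\in\R^S$ and $Y\in\R^{S'}$ be standard Gaussian vectors that are $\rho$-correlated on $I$ and otherwise independent. Put $F_{j,I}(X_I)=\E[f_j(X)\mid j,I,X_I]$. Conditional independence gives
\[
\E f_j(X)f_j(Y)=\sum_kw_k^{(l)}\rho^k,\qquad w^{(l)}_k=\E\,W_k(F_{j,I}).
\]
The variables $\ip{X,Y}/s$, $|X|^2/s$ and $|Y|^2/s$ have means $l\rho/s$, $1$, $1$ and variances $O(1/s)$. So the cosine of the angle between $X$ and $Y$ differs from $l\rho/s$ by $O(s^{-1/2})$ in mean. By \eqref{E:laplace}, $K_\nu$ is H\"older of order $1/2$ with an absolute constant. The RIP therefore gives
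\begin{equation}\label{E:transfer}
\Big|\sum_kw_k^{(l)}\rho^k-K_\nu(l\rho/s)\Big|\le\delta':=2\delta+Cs^{-1/4}\qquad(-1\le\rho\le1).
\end{equation}
Set $\Delta=\nu\{|t|>\tau\}+(\delta+1/s)^{c_1}$, with $c_1$ sufficiently small. We may assume that $\Delta$ is small. Taking $l=s$ in \eqref{E:transfer}, Proposition~\ref{T:avg} yields
\begin{equation}\label{E:local}
\E\big[\Prb(f_{j,S}\ne h_{f_{j,S}})^2+\mcd(f_{j,S})^2\big]\lesssim\Delta .
\end{equation}

Now take $l=\lfloor s/2\rfloor$. We use a standard fact about the Johnson scheme \cite{De}. The operator $Z\mapsto\E[\E[Z(S)\mid I]\mid S]$ has eigenvalues $\prod_{i<k}\frac{(l-i)(n-s-i)}{(s-i)(n-l-i)}$ for $0\le k\le\min\{s,n-s\}$, with $k=0$ corresponding to the constants. Consequently
\begin{equation}\label{E:johnson}
\Var\E[Z(S)\mid I]\le\frac ls\Var Z(S).
\end{equation}
Define the local and global means and centroids by
\[
\mu_{j,S}=\E_Xf_j(X),\quad b_{j,S}=\E_X[Xf_j(X)],\quad\mu_j=\E_S\,\mu_{j,S},\quad a_j(i)=\E_S[b_{j,S}(i)\mid i\in S].
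\]
The mean of $F_{j,I}$ is $\E_S[\mu_{j,S}\mid I]$. Its Hermite coefficients of degree one are $\E_S[b_{j,S}(i)\mid I]$ for $i\in I$. Apply \eqref{E:johnson} to $\mu_{j,S}$. Apply it also to $b_{j,S}(i)$ conditionally on $i\in I$, with parameters $(n-1,s-1,l-1)$, and sum over $i$. This gives
\[
\tfrac12\E(\mu_{j,S}-\mu_j)^2\le w_0^{(s)}-w_0^{(l)},\qquad
\tfrac12\E\big|b_{j,S}-a_j|_S\big|^2\le w_1^{(s)}-\frac slw_1^{(l)} .
\]
By \eqref{E:transfer} and \eqref{E:low}, both right sides are $O((\delta')^c)$. Hence
\begin{equation}\label{E:agree}
\E(\mu_{j,S}-\mu_j)^2+\E\big|b_{j,S}-a_j|_S\big|^2\lesssim\Delta^2 .
\end{equation}

Let $t(\mu)$ be defined by $\E h_{t(\mu)}=\mu$. Put $\alpha(\mu)=2\varphi(t(\mu))$ and $\zeta(\mu)=t(\mu)\alpha(\mu)$, both extended by zero to $\mu=\pm1$. Their derivatives $t(\mu)$ and $t(\mu)^2-1$ are square integrable on $[-1,1]$, so $\alpha$ and $\zeta$ are H\"older of order $1/2$. By concavity, $\alpha(\mu)\ge c(1-|\mu|)$.

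If $f_{j,S}$ is nonconstant, its companion is the sign of
\[
Z=\ip{\theta_{j,S},X}-\zeta(\mu_{j,S}),\qquad\text{where}\quad|\theta_{j,S}|=\alpha(\mu_{j,S}),\quad|\theta_{j,S}-b_{j,S}|=\mcd(f_{j,S}).
\]
For constant $f_{j,S}$ put $\theta_{j,S}=0$. Let the $j$th row of $A$ be $A_j=\sqrt n\,a_j/|a_j|$, or any vector of length $\sqrt n$ if $a_j=0$. Put $\tilde a_j=\alpha(\mu_j)A_j/\sqrt s$.

For a family of vectors $v_S\in\R^S$ write $\|v\|^2=\E_S|v_S|^2$, and view a vector in $\R^n$ as the family of its restrictions. Then $\|\tilde a_j\|=\alpha(\mu_j)$, and so
\[
\|\tilde a_j-a_j\|=\big|\alpha(\mu_j)-\|a_j\|\big|\le\|\theta_j-a_j\|+\big(\E_S(\alpha(\mu_j)-\alpha(\mu_{j,S}))^2\big)^{1/2}.
\]
By \eqref{E:local} and \eqref{E:agree}, $\E_j\|\tilde a_j-\theta_j\|^2\lesssim\Delta$. Since $\E(|X|/\sqrt s-1)^2\lesssim1/s$, the variable
\[
\widetilde Z=\ip{\tilde a_j,X}-\zeta(\mu_j)|X|/\sqrt s\qquad\text{satisfies}\qquad\E(Z-\widetilde Z)^2\lesssim\Delta .
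\]

Put $\gamma=\Delta^{1/5}$. If $1-|\mu_j|\le2\gamma$, take $\eta_j=2\sqrt n\sgn\mu_j$. The $j$th bit of $\Phi_A^\eta$ is then constant, and differs from $f_j$ with probability at most $\gamma$. For the other $j$ take $\eta_j=-t(\mu_j)$. The $j$th bit of $\Phi^\eta_A$ at $X/|X|$ is then $\sgn\widetilde Z$. It can differ from $f_j(X)$ only in one of four events:
\[
f_{j,S}(X)\ne h_{f_{j,S}}(X);\qquad|\mu_{j,S}-\mu_j|>\gamma;\qquad|Z-\widetilde Z|\ge\gamma^2;\qquad|Z|\le\gamma^2\ \text{and}\ 1-|\mu_{j,S}|\ge\gamma .
\]
Their probabilities are $O(\sqrt\Delta)$, $O(\Delta^2/\gamma^2)$, $O(\Delta/\gamma^4)$ and $O(\gamma)$. For the last one, note that given $j$ and $S$, the variable $Z$ is Gaussian with standard deviation at least $c\gamma$. Thus $\E_xd_{\mch^m}(\Phi x,\Phi_A^\eta x)\lesssim\Delta^{1/5}$, as required.

Finally, suppose that $\nu$ is supported in $[-\tau,\tau]$ and that $\delta\to0$, $s\to\infty$. Then $\Delta\to0$. By \eqref{E:transfer}, \eqref{E:local} and \eqref{E:agree}, $\frac1m\sum_jK_{h_{t(\mu_j)}}\to K_\nu$ on $[-1,1]$. Let $\nu'$ be a weak limit on $[0,\infty]$ of the empirical laws of $|t(\mu_j)|$. Then $K_{\nu'}=K_\nu$, so by \eqref{E:laplace} we have $\int e^{-t^2u}d\nu'=\int e^{-t^2u}d\nu$ for all $u>1/2$. By uniqueness of the Laplace transform, $\nu'$ is the law of $|t|$ under $\nu$. In particular $\nu'$ has no mass at infinity, so $\eta_j=-t(\mu_j)$ for all but a vanishing fraction of the indices. This proves Theorem~\ref{T:rigid}.\qed

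\section{Flexibility of Noisy 1-Bit Embeddings}\label{S:flex}

\subsection{A second random bit with the same metric}
We replace some of the half-spaces by two other kinds of bits. Merging two parallel half-spaces into a slab lowers the probability of separating two points. The sign of a suitable Gaussian field makes up the difference exactly. Prescribing the covariance of such a field by inverting the arccosine is Krivine's idea \cite{Kr}. The role of the slabs is to give that covariance a positive, slowly decaying sequence of Taylor coefficients, which can absorb small errors.

Let $\mcb$ be the space of power series $F=\sum F_k\rho^k$ with $\|F\|_\mcb=\sup_k(1+k)^{7/2}|F_k|<\infty$. After rescaling the norm, $\mcb$ is a commutative Banach algebra. It contains $(1-\rho)^{5/2}$. For a function holomorphic in the unit disc, $\|F\|_\mcb$ is controlled by the $C^4$ norm on the closed disc.

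\begin{lm}\label{T:positive}
There are absolute constants $\beta,c_2>0$ with the following property. Let $G_1,G_2\in\mcb$ have real coefficients and satisfy $\|G_i-1\|_\mcb\le c_2$. Put
\[
\Theta=(1-\rho)^{1/2}G_1+\beta(1-\rho)^2G_2 .
\]
Then on every sphere $\Sp^{n-1}$ there is a Gaussian field whose signs at $x$ and $y$ differ with probability $\Theta(\ip{x,y})/\pi$.
\end{lm}

\begin{proof}
For small $\beta$ and $c_2$ we have $0\le\Theta\le\pi$ on $[-1,1]$, and $\Theta(1)=0$. It suffices to show that $\cos\Theta$ has nonnegative Taylor coefficients. Indeed, $\cos\Theta(\ip{x,y})$ is then a covariance \cite{Sc}, and two standard Gaussians with correlation $\cos\Theta$ differ in sign with probability $\Theta/\pi$.

Write $\cos\Theta=H(\Theta^2)$, where $H(w)=\cos\sqrt w$ is entire and
\[
\Theta^2=(1-\rho)G_1^2+2\beta(1-\rho)^{5/2}G_1G_2+\beta^2(1-\rho)^4G_2^2 .
\]
Thus $\cos\Theta\in\mcb$ depends continuously on $G_1,G_2\in\mcb$. It is enough to choose $\beta$ so that, for $G_1=G_2=1$, the $k$th coefficient is at least $c(1+k)^{-7/2}$ for all $k$. In that case
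\[
\cos\Theta=H(1-\rho)+2\beta(1-\rho)^{5/2}H'(1-\rho)+O_\mcb(\beta^2).
\]
All coefficients of the first term are strictly positive, because
\[
H(1-\rho)=\prod_{j\ge1}\Big(1-\frac{1-\rho}{\pi^2(j-1/2)^2}\Big)
\]
and each factor has two positive coefficients. Since $H'(0)=-1/2$, the second term is $-\beta(1-\rho)^{5/2}$ plus $\beta(1-\rho)^{7/2}$ times a fixed entire function. Its $k$th coefficient is therefore $\beta\big(\frac{15}{8\sqrt\pi}+o(1)\big)k^{-7/2}$.

So for $k$ beyond some absolute $k_0$, the $k$th coefficient of $\cos\Theta$ is at least $(\beta/2-C\beta^2)(1+k)^{-7/2}$. The remaining finitely many coefficients are positive when $\beta$ is small.
\end{proof}

For a finite measure $\varsigma$ on $\R$, put $D_\varsigma=\frac12\int(1-K_{h_t})\,d\varsigma(t)$, so that $d^\nu(x,y)=D_\nu(\ip{x,y})$. For $R\ge3$ let $\psi(y)=\chi(y/R)$. With $u,v$ as in \eqref{E:density}, define
\[
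B_1(\rho)=\sqrt{\frac u\pi}\int\psi(y)e^{-uy^2}dy,\qquad B_2(\rho)=\frac{2v^{3/2}}{\sqrt\pi}\int z^2\psi(z)e^{-vz^2}dz .
\]
Both would equal $1$ if $\psi$ were replaced by $1$. After the substitution $y^2=w$, the integral $\int(1-\psi(y))e^{-uy^2}dy$ is the Laplace transform of a smooth function supported in $[R^2,\infty)$. The derivatives of that function are bounded uniformly in $R$. Repeated integration by parts shows that the integral, and each of its derivatives in $u$, is $O_k(|u|^{-k}e^{-R^2/4})$ on $\re u\ge1/2$, for every $k$. The same argument applies to $B_2$. Since $\partial_\rho=-u^2\partial_u=v^2\partial_v$, we conclude that $B_1,B_2\to1$ in $C^4$ of the closed disc as $R\to\infty$.

By \eqref{E:laplace},
\begin{equation}\label{E:half}
D_{\psi\,dt}(\rho)=\frac1{\sqrt\pi}\int_\rho^1\frac{B_1(r)}{\sqrt{1-r}}\,dr=:\frac2{\sqrt\pi}(1-\rho)^{1/2}G_1(\rho).
\end{equation}
The \emph{slab} with parameters $(y,z)$ is the random bit $x\mapsto\sgn(\ip{g,x}-y+z)\sgn(\ip{g,x}-y-z)$, where $g$ is standard Gaussian. For $a<a'$ we have $h_ah_{a'}=1-h_a+h_{a'}$. So the slab separates two points with inner product $\rho$ with probability
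\begin{equation}\label{E:slab}
D_{\delta_{y-z}+\delta_{y+z}}(\rho)-4\int_\rho^1p_r(y-z,y+z)\,dr ,
\end{equation}
where $\delta_a$ is the point mass at $a$. By \eqref{E:density}, the integral of the subtracted term against $z^2\psi(y)\psi(z)\,dy\,dz$ is
\begin{equation}\label{E:defect}
\int_\rho^1(1-r)B_1(r)B_2(r)\,dr=:\tfrac12(1-\rho)^2G_2(\rho).
\end{equation}
Substituting $r=1-w(1-\rho)$ with $w\in[0,1]$ shows that $G_1,G_2\to1$ in $C^4$ of the closed disc, and hence in $\mcb$. Fix $R$ so that $\|G_i-1\|_\mcb\le c_2/2$, and put $T=4R$.

Let $\mathsf m$ be the finite measure $\frac{2\beta}\pi z^2\psi(y)\psi(z)\,dy\,dz$. Let $\nu_1$ be the sum of $\frac1{2\sqrt\pi}\psi\,dt$ and the images of $\mathsf m$ under $y-z$ and $y+z$. Then $\nu_1$ has a bounded density and is supported in $[-T,T]$. Its mass is at least $1+\mathsf m(\R^2)$. Take the Gaussian sign of Lemma~\ref{T:positive} with weight $1$, and the slabs with weight $\mathsf m$. By \eqref{E:half}--\eqref{E:defect}, the terms containing $G_2$ cancel, and the total separation probability is exactly $D_{\nu_1}$.

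Now let $\nu$, $b$ and $E$ be as in Theorem~\ref{T:flex}. Choose $\vartheta=c_3b$ with $\vartheta\nu_1\le\nu$. Define a random bit $f$ as the following mixture:
\begin{itemize}
\item half-spaces $\sgn(\ip{g,x}+t)$, with $t$ weighted by $\nu-\vartheta\nu_1$;
\item slabs, weighted by $\vartheta\mathsf m$;
\item with weight $\vartheta$, the Gaussian sign of Lemma~\ref{T:positive} for the pair $G_1+\sqrt2\pi E/\vartheta$ and $G_2$;
\item a constant bit, with the remaining weight.
\end{itemize}
The remaining weight is nonnegative by the bound on the mass of $\nu_1$. Lemma~\ref{T:positive} applies if the constant in the hypothesis on $E$ is small enough. Since $|x-y|=\sqrt{2(1-\rho)}$, we obtain, in every dimension,
\begin{equation}\label{E:exact}
\Prb(f(x)\ne f(y))=d^\nu(x,y)+|x-y|\,E(\ip{x,y})\lesssim|x-y| .
\end{equation}

\subsection{The RIP of the new embedding}
As in \cite{BL}, we round each signal to a net before measuring it. The following estimate is standard chaining.

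\begin{lm}\label{T:chain}
Let $f$ be a random bit with $D(x,y):=\Prb(f(x)\ne f(y))\lesssim|x-y|$, and let $f_1,\dots,f_m$ be independent copies. Let $0<\delta<1$, and let $c_4$ be any sufficiently small absolute constant. There is a map $\Pi$ from $\Sp_s^{n-1}$ to a finite subset of itself, with $|\Pi x-x|\le c_4\delta$, such that the following holds. If $m\ge C\delta^{-2}s\log(en/s)$, then with probability at least $9/10$ the map $\Phi x=(f_j(\Pi x))_j$ satisfies $|d_{\mch^m}(\Phi x,\Phi y)-D(x,y)|\le\delta$ for all $x,y\in\Sp^{n-1}_s$.
\end{lm}

\begin{proof}
Let $J$ be the least integer with $2^{-J}\le c_4\delta$. For $0\le i\le J$ take a $2^{-i}$-net of $\Sp_s^{n-1}$ with at most $e^{CH_i}$ points, where $H_i=(1+i)s\log(en/s)$. Let $\Pi$ be a nearest point map to the last net. Put $x_J=\Pi x$, and let $x_{i-1}$ be a nearest point to $x_i$ in the preceding net.

The increment $\mathbf 1\{f(x_i)\ne f(y_i)\}-\mathbf 1\{f(x_{i-1})\ne f(y_{i-1})\}$ is bounded by $1$ and has variance $O(2^{-i})$. Apply Bernstein's inequality and a union bound to all these increments, and to the pairs at level $0$. With probability at least $9/10$, uniformly in $x$ and $y$,
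\[
|d_{\mch^m}(\Phi x,\Phi y)-D(\Pi x,\Pi y)|\lesssim\sum_{i\le J}\Big(\sqrt{2^{-i}H_i/m}+H_i/m\Big)\lesssim\sqrt{H_0/m}+J^2H_0/m .
\]
The left side is at most $\delta/2$ if the constant in the bound on $m$ is large. By the triangle inequality for $D$, also $|D(\Pi x,\Pi y)-D(x,y)|\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:flex}]
Apply Lemma~\ref{T:chain} to the bit in \eqref{E:exact}. It remains to bound $\nl(\Phi)=\frac1m\sum_j\nl(f_j\circ\Pi)$ from below.

Let $x,x'$ be a uniform orthonormal pair on a uniform support of size $s$. No function $\sgn(\ip{a,\cdot}+t)$ equals $-1$ at both of $\pm x$ and $+1$ at both of $\pm x'$, since the first condition forces $t\le0$ and the second $t>0$. Each of the four points is uniformly distributed. So the nonlinearity of any bit is at least a quarter of the probability that it shows this pattern.

With probability at least $cb$, the bit $f$ is a slab with $|y|\le1$ and $2\le z\le3$. Such a slab shows the pattern when $|\ip{g,x}|<1$ and $|\ip{g,x'}|>4$, which has a positive absolute probability. Replacing the four points by their images under $\Pi$ changes this probability by $O(c_4)$. Hence $\E\nl(f\circ\Pi)\ge cb$ when $c_4$ is small.

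The variables $\nl(f_j\circ\Pi)$ are independent and lie in $[0,1]$, and $m\ge Cb^{-2}$. By Chebyshev's inequality, $\nl(\Phi)\ge cb/2$ with probability at least $9/10$. So some outcome has both required properties.
\end{proof}

\subsection{Gaussian and uniform noise}

\begin{proof}[Proof of Corollary~\ref{T:cor}]
(a) Theorem~\ref{T:flex} applies with $E=0$ and $b=\sigma^{-1}\varphi(T/\sigma)$, which gives the lower bound. Theorem~\ref{T:rigid} and the Gaussian tail bound give $N\lesssim e^{-c/\sigma^2}$, which is the upper bound for $\sigma\le1$. For $\sigma>1$, replace each bit by its more likely value. With $x,y$ independent and $t\sim\nu$, this gives
\[
\nl(\Phi)\le\E\,d_{\mch^m}(\Phi x,\Phi y)\le\delta+\sup d^\nu=\delta+\Prb(|t|<|g_1|)\le\delta+C/\sigma .
\]

(b) We have $N(U_\lambda)=0$ for $\lambda\le\tau$ by Theorem~\ref{T:rigid}, and $N(U_\lambda)>0$ for $\lambda\ge T$ by Theorem~\ref{T:flex}. It suffices to show that $\lambda N(U_\lambda)$ is nondecreasing.

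For $\lambda<\lambda'$, write $U_{\lambda'}=pU_\lambda+(1-p)\nu'$, where $p=\lambda/\lambda'$ and $\nu'$ is a probability measure. Let $\Phi$ have the $(s,\delta,U_\lambda)$-RIP. Lemma~\ref{T:chain} supplies a map with the $(s,\delta,\nu')$-RIP. Concatenate copies of the two maps so that the fraction of coordinates coming from $\Phi$ is within $\delta$ of $p$. Since $d^\nu$ is linear in $\nu$, the result has the $(s,2\delta,U_{\lambda'})$-RIP. Its nonlinearity is at least $(p-\delta)\nl(\Phi)$. Hence $N(U_{\lambda'})\ge pN(U_\lambda)$.
\end{proof}

\end{document}
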